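\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\title{Spectrum-Optimal Linear Convergence for Factorization-Free\\ Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Peng, and Yang proved that restarted Halpern PDHG solves a convex quadratic program (QP) with $O(\alpha^{-1}\log(1/\eps))$ products with each of the Hessian $Q$ and the constraint matrix $A$, where $\alpha$ is a sharpness constant.
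Under the same hypothesis, we give a deterministic first-order method that pays for the two matrices separately, and pays only $O(1)$ products for each outlying eigenvalue or singular value.
For fixed step sizes, and up to logarithmic factors, it uses $O(\min_k\{k+\sqrt{\lambda_{k+1}(Q)/\alpha}\})$ products with $Q$ and $O(\min_k\{k+s_{k+1}(A)/\alpha\})$ products with $A$ and $A^\top$.
For bounded trace and Frobenius norm, this lowers the factor $\alpha^{-1}$ to $\alpha^{-1/3}$ and $\alpha^{-2/3}$, respectively.
The method needs neither $\alpha$ nor the spectra.
A lower bound for all deterministic algorithms matches both counts, for every prescribed spectrum, up to a constant factor and an additive polylogarithmic term, at high accuracy and when the auxiliary step size is at least $4\alpha$.
\end{abstract}

\section{Introduction}

Convex quadratic programs occur throughout statistical learning, control, and finance.
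When an instance is too large to factorize, a solver can use the Hessian $Q$ and the constraint matrix $A$ only by multiplying them with vectors.
The number of these products is then the standard measure of cost.

Lu, Peng, and Yang \cite{cupdqpx} recently combined an auxiliary-variable splitting with the restarted Halpern primal--dual hybrid gradient method (PDHG).
Their main theorem bounds the number of iterations by $O(\alpha^{-1}\log(1/\eps))$, where $\alpha$ is a sharpness constant of the PDHG map.
Every iteration multiplies by both matrices, and the step sizes are limited by their largest singular values.
An ill-conditioned constraint block therefore forces many products with the Hessian, and a single dominant direction slows the whole run.
On linear systems, conjugate gradients avoids the second problem, because each large outlying eigenvalue costs one extra iteration \cite{axelsson}.
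That argument uses matrix polynomials and does not apply in the presence of inequality constraints.

In this paper, we remove both problems for general convex QP.
Let $\tau,\sigma,\beta$ be the step sizes of \cite{cupdqpx}, and let $L=\log(2/(\alpha\eps))$.
Apart from an additive $O(L\log(2/\alpha))$, our method uses
\begin{equation}
\label{eq:intro}
O\Big(\min_k\Big\{k+\frac{\sqrt{\tau\min\{\beta,\alpha\}\,\lambda_{k+1}(Q)}}{\alpha}\,L\Big\}\Big)
\quad\text{and}\quad
O\Big(\min_k\Big\{k+\frac{\sqrt{\tau\sigma}\,s_{k+1}(A)}{\alpha}\,L\Big\}\Big)
\end{equation}
products with $Q$ and with $A,A^\top$, respectively.
Here $\lambda_j$ and $s_j$ denote the $j$th largest eigenvalue and singular value.
Our contributions are the following.

\begin{enumerate}
\item \textbf{A stronger rate under the same hypothesis.}
Theorem~\ref{thm:main} proves \eqref{eq:intro} without strong convexity, uniqueness, or strict complementarity.
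The term $k=0$ is already at most the bound of \cite{cupdqpx}, and it improves the Hessian count from $\alpha^{-1}$ to $(\alpha\beta)^{-1/2}$ when $\beta\ge\alpha$.

\item \textbf{Deterministic conjugate deflation.}
When a trial step reveals a direction of high curvature, we store that direction together with its image.
The stored directions are then both orthogonal and conjugate, so at most $k$ of them can have curvature above the $(k+1)$st eigenvalue.

\item \textbf{Smaller exponents for decaying spectra.}
Under an error bound with modulus $\mu$ for the KKT system, the counts are at most of order $(\tr Q/\mu)^{1/3}$ and $(\norm{A}_F/\mu)^{2/3}$, up to logarithms.
The best earlier rate we know for general convex QP \cite{pdqp} is of order $\sqrt{\norm Q/\mu}+\norm A/\mu$ for each matrix.

\item \textbf{A matching lower bound.}
Theorem~\ref{thm:lower} shows that, for $\beta\ge4\alpha$ and $\eps\le\alpha^2$, no deterministic algorithm can improve either count in \eqref{eq:intro} beyond a constant factor and an additive $O(L)$, whatever the spectra are.
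\end{enumerate}

The gain is in products with $Q$ and $A$.
The method still performs $O(L/\alpha)$ inner iterations, but these use only box projections and a low-rank model whose size is chosen by the user.
We work in exact arithmetic and report no experiments.

\subsection{Problem formulation and notation}

Let $Q\in\R^{n\times n}$ be positive semidefinite, $A\in\R^{m\times n}$, and $c\in\R^n$.
Let $X\subseteq\R^n$ and $S\subseteq\R^m$ be nonempty closed boxes, possibly unbounded.
The problem is
\begin{equation}
\label{eq:qp}
\min_{x\in X}\ \tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad Ax\in S .
\end{equation}
With $\phi(y):=\sup_{s\in S}\ip{-y}{s}$, the splitting of \cite{cupdqpx} is
\begin{equation}
\label{eq:saddle}
\min_{x\in X}\ \max_{w,y}\ c^\top x+x^\top Qw-\tfrac12w^\top Qw-y^\top Ax-\phi(y).
\end{equation}
Fix step sizes $\tau,\beta,\sigma>0$ for $x,w,y$ with $\norm{\tau\beta Q+\tau\sigma A^\top A}\le1$.

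We absorb the step sizes into the variables.
Write $Q=B^\top B$ with $B$ of full row rank; $B$ appears only in the analysis.
Set
\[
z=(\xi,v)=(\xi,v_1,v_2):=\Big(\frac{x}{\sqrt\tau},\frac{Bw}{\sqrt\beta},\frac{y}{\sqrt\sigma}\Big),
\qquad
G=\begin{pmatrix}G_1\\G_2\end{pmatrix}:=\begin{pmatrix}\sqrt{\tau\beta}\,B\\-\sqrt{\tau\sigma}\,A\end{pmatrix},
\]
so that $\norm G\le1$.
The saddle points of \eqref{eq:saddle} form the set $\Z:=F^{-1}(0)$, where
\[
F(z):=(G^\top v,-G\xi)+\partial\varphi(z),\qquad
\varphi(z):=\sqrt\tau\,c^\top\xi+\iota_X(\sqrt\tau\,\xi)+\tfrac\beta2\norm{v_1}^2+\phi(\sqrt\sigma\,v_2),
\]
and $\iota_X$ is the indicator function of $X$.
The operator $F$ is maximal monotone, and
\begin{equation}
\label{eq:mono}
\ip{r-r'}{z-z'}\ge\beta\norm{v_1-v_1'}^2\qquad\text{for }r\in F(z),\ r'\in F(z').
\end{equation}
In particular, all points of $\Z$ have the same component $v_1^*$.

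In these variables, the PDHG map of \cite{cupdqpx} and its metric are
\[
T:=(P+F)^{-1}P,\qquad P:=\begin{pmatrix}I&-G^\top\\-G&I\end{pmatrix},\qquad 0\preceq P\preceq2I.
\]
Thus $P(z-Tz)\in F(Tz)$.
By \eqref{eq:mono}, $T$ is firmly nonexpansive in the seminorm $\norm z_P:=\sqrt{\ip z{Pz}}$.
We write $\dist(z)$ and $\dist_P(z)$ for the distances to $\Z$ in the Euclidean norm and in this seminorm.
Firm nonexpansiveness gives $\norm{z-Tz}_P\le\dist_P(z)$.
Eigenvalues and singular values with index beyond the rank are zero.

\subsection{Restarted PDHG for QP: the existing guarantee}

We use one hypothesis, stated for a given initial point $z^0$.

\begin{assumption}
\label{ass}
The set $\Z$ is nonempty, $R:=\dist_P(z^0)>0$, and $\alpha\in(0,1]$ satisfies
\[
\alpha\dist_P(z)\le\norm{z-Tz}_P\qquad\text{whenever }\dist_P(z)\le R.
\]
\end{assumption}

If \eqref{eq:qp} has a KKT point and $\norm G<1$, the proof of \cite[Theorem~2]{cupdqpx} derives such an $\alpha$ from Robinson's error bound \cite{robinson}.
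The derivation uses only a bound on the distance to $\Z$, so it covers every $z$ in Assumption~\ref{ass}.
That theorem then shows that each restart window after the first takes at most $\lceil e/\alpha\rceil$ iterations, and that the $j$th anchor is within distance $e^{-(j-1)}R/\alpha$ of $\Z$.
Reaching distance $\eps R$ thus takes $O(L/\alpha)$ products with each matrix.

\subsection{Related literature}

\paragraph{Restarted primal--dual methods.}
Restarts under sharpness were developed for linear programming in \cite{applegate,halpernlp}.
For QP, the restarted accelerated PDHG of Lu and Yang \cite{pdqp} has a square-root dependence on $\norm Q$.
It matches a lower bound for span-respecting methods that is stated in terms of $\norm Q$ and $\norm A$ and counts the two products jointly.
Linear convergence of restarted Halpern schemes for other splittings is proved in \cite{liu2026,hedging}.
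None of these bounds separates the two counts or improves with the decay of the spectra.

\paragraph{Sliding methods.}
Gradient sliding \cite{lanouyang} evaluates the parts of a problem at different rates, and \cite{kovalev} obtains optimal separate counts for smooth bilinearly coupled problems.
These counts depend on operator norms.
Our inner iteration takes from Zhang and Jaillet \cite{zhangjaillet} the idea of one proximal center per time scale, and from Malitsky and Tam \cite{malitsky} the reflected correction.
The outer loop is the inexact proximal point method of Rockafellar \cite{rockafellar}, analyzed under an error bound as by Luque \cite{luque}.

\paragraph{Spectrum-dependent methods.}
Bounds of the form $k+\sqrt{\lambda_{k+1}/\lambda_{\min}}\,\log(1/\eps)$ are classical for conjugate gradients \cite{axelsson}.
Randomized low-rank approximation carries such gains to other minimization problems \cite{liu2023,nysadmm}.
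The closest work to ours is the ``smooth until proven guilty'' method of Karmarkar, O'Carroll, and Sidford \cite{kos} for matrix games.
It tests smoothness only along observed steps and moves violating directions into an explicit model, and we adopt this idea.
Their analysis charges each violation to a Frobenius or Schatten norm and gives sublinear rates.
Our update rule bounds the violations by the number of large eigenvalues, regardless of their size, which is what makes \eqref{eq:intro} tight for each spectrum.

\subsection{Paper organization}

Section~\ref{sec:scheme} develops the multirate iteration and the deflation rule.
Section~\ref{sec:main} assembles the algorithm and proves the main theorem.
Section~\ref{sec:decay} specializes it to decaying spectra, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} closes with open questions.

\section{Multirate Splitting and Conjugate Deflation}
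\label{sec:scheme}

We first reduce the QP to a sequence of strongly monotone subproblems.
We then solve each subproblem by an iteration that evaluates $Q$, $A$, and their low-rank models at three different rates.

\subsection{Proximal subproblems}

The following lemma translates between sharpness of $T$ and error bounds for $F$.

\begin{lemma}
\label{lem:eb}
Suppose that $\Z\ne\emptyset$ and $R>0$.
\begin{enumerate}
\item[(a)] For all $z$, $\dist(Tz)\le3\sqrt2\dist_P(z)$. If $r\in F(z)$, then $\norm{z-Tz}\le3\norm r$.
\item[(b)] Under Assumption~\ref{ass}, $\norm{z-Tz}_P\ge\alpha\min\{R,\dist_P(z)\}$ for all $z$. If moreover $r\in F(z)$ and $\norm r\le\alpha R/5$, then $\dist(z)\le21\norm r/\alpha$.
\item[(c)] If $\mu>0$ and $\norm r\ge\mu\min\{R,\dist(z)\}$ whenever $r\in F(z)$, then Assumption~\ref{ass} holds with $\alpha=\mu/(2+\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varphi_\xi$ and $\varphi_v$ be the parts of $\varphi$ that depend on $\xi$ and on $v$.
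The map $(P+F)^{-1}$ sends $(p,q)$ to $(\xi,v)$ with $\xi=\prox_{\varphi_\xi}(p)$ and $v=\prox_{\varphi_v}(q+2G\xi)$, so it is $3$-Lipschitz.
For $z^*\in\Z$, this gives
\begin{equation}
\label{eq:lip}
\norm{Tz-z^*}\le3\norm{P(z-z^*)}\le3\sqrt2\,\norm{z-z^*}_P .
\end{equation}
If $r\in F(z)$, then $z=(P+F)^{-1}(Pz+r)$, and the second claim follows.

(b) Suppose that $\dist_P(z)>R$.
For $z_\theta=(1-\theta)z+\theta Tz$ with $\theta\in[0,1]$, nonexpansiveness gives
\[
\norm{z_\theta-Tz_\theta}_P\le\norm{z_\theta-Tz}_P+\norm{z-z_\theta}_P=\norm{z-Tz}_P .
\]
Hence the residual is at most $\norm{z-Tz}_P$ along the whole polygonal path through $z,Tz,T^2z,\dots$.
The points $T^jz$ are bounded by \eqref{eq:lip}, and their residuals tend to zero by firm nonexpansiveness.
A cluster point $\bar z$ satisfies $P(\bar z-T\bar z)=0$, so $T\bar z\in\Z$ and $\dist_P(\bar z)=0$.
The path therefore contains a point with $\dist_P=R$, and $\norm{z-Tz}_P\ge\alpha R$.

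If $r\in F(z)$ and $\norm r\le\alpha R/5$, then (a) gives $\norm{z-Tz}_P\le3\sqrt2\norm r<\alpha R$.
Thus $\dist_P(z)\le3\sqrt2\norm r/\alpha$.
Using (a) again, $\dist(z)\le3\norm r+18\norm r/\alpha$.

(c) Let $\dist_P(z)\le R$ and $\rho=\norm{z-Tz}_P$.
Applying the hypothesis at $Tz$ yields
\[
\sqrt2\,\rho\ge\norm{P(z-Tz)}\ge\mu\min\{R,\dist(Tz)\}\ge\mu(\dist_P(z)-\rho)/\sqrt2 .\qedhere
\]
\end{proof}

For $a\in(0,1]$ and a center $z^c$, the proximal subproblem is to find the unique $z^\circ$ with
\begin{equation}
\label{eq:sub}
0\in F(z^\circ)+a(z^\circ-z^c).
\end{equation}
It is $a$-strongly monotone in the norm $\norm z_a^2:=\norm z^2+(\beta/a)\norm{v_1}^2$.
Using this stronger norm is what produces the factor $\min\{\beta,\alpha\}$ in \eqref{eq:intro}.
Since $v_1^*$ is common to all solutions, the corresponding distance to $\Z$ satisfies
\[
\dist_a(z)^2=\dist(z)^2+(\beta/a)\norm{v_1-v_1^*}^2 .
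\]

\begin{prop}
\label{prop:outer}
Under Assumption~\ref{ass}, let $a\le\alpha/420$ and $\dist(z^c)\le5R$. Then
\[
\dist_a(z^\circ)\le\tfrac14\dist(z^c),\qquad \norm{z^c-z^\circ}_a\le\tfrac54\dist_a(z^c).
\]
\end{prop}

\begin{proof}
Let $D=\dist(z^c)$.
Resolvents are firmly nonexpansive, so $\norm{z^c-z^\circ}\le D$.
The residual $r=a(z^c-z^\circ)\in F(z^\circ)$ thus has norm at most $aD\le\alpha R/5$.
Lemma~\ref{lem:eb}(b) gives $\dist(z^\circ)\le D/20$.
Applying \eqref{eq:mono} to $z^\circ$ and its nearest solution gives $(\beta/a)\norm{v_1^\circ-v_1^*}^2\le D^2/20$.
The first claim follows because $1/400+1/20\le1/16$.
For the second claim,
\[
\norm{z^c-z^\circ}_a\le\Big(D^2+\big(\sqrt{\beta/a}\,\norm{v_1^c-v_1^*}+D/4\big)^2\Big)^{1/2}\le\dist_a(z^c)+D/4 .\qedhere
\]
\end{proof}

\subsection{Multirate splitting scheme}
\label{sec:pass}

For the rest of Section~\ref{sec:scheme}, fix $z^c$ and $a\in\{1,\frac12,\frac14,\dots\}$.
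Multiply $v_1$ by $\sqrt{1+\beta/a}$, so that $\norm\cdot_a$ becomes the Euclidean norm.
The coupling matrices become $\Gamma_1:=G_1/\sqrt{1+\beta/a}$ and $\Gamma_2:=G_2$.
They have norm at most one, and
\begin{equation}
\label{eq:sv}
s_j(\Gamma_1)\le\sqrt{\tau\min\{\beta,a\}\lambda_j(Q)},\qquad s_j(\Gamma_2)=\sqrt{\tau\sigma}\,s_j(A).
\end{equation}
For $i\in\{1,2\}$ and a matrix $M$ of the same shape as $\Gamma_i$, let $\mathsf S_i[M]$ be the skew-symmetric map that sends $z$ to the vector with $\xi$-component $M^\top v_i$, $v_i$-component $-M\xi$, and remaining component zero.
Its norm is $\norm M$.
Subproblem \eqref{eq:sub} now reads
\[
0\in Jz^\circ+\partial\psi(z^\circ),\qquad J:=\mathsf S_1[\Gamma_1]+\mathsf S_2[\Gamma_2],
\]
where $\psi$, the sum of $\varphi$ and the proximal term in the new variables, is $a$-strongly convex.

The method maintains two subspaces $U_1,U_2\subseteq\R^n$ with orthogonal projectors $\Pi_1,\Pi_2$.
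They split $J$ into three skew-symmetric \emph{levels}, $J=J_0+J_1+J_2$, where
\[
J_0:=\mathsf S_1[\Gamma_1\Pi_1]+\mathsf S_2[\Gamma_2\Pi_2],\qquad J_i:=\mathsf S_i[\Gamma_i(I-\Pi_i)]\quad(i=1,2).
\]
Level $0$ is the low-rank model. Only level $1$ needs products with $Q$, and only level $2$ needs products with $A$ and $A^\top$.

\paragraph{One pass.}
Let $K:=256/a$, and let the \emph{rates} $N_1,N_2\le K$ be powers of two.
Level $i$ groups the iterations $t=1,\dots,K$ into consecutive blocks of length $h_i$, where $h_0:=1$ and $h_i:=K/N_i$ for $i=1,2$.
Each level keeps a center $p_i$ and a correction $f_i$.
A pass with input $z^{\rm in}$ starts from $p_i=z^{\rm in}$ and $f_i=0$, and iterates
\begin{equation}
\label{eq:iter}
z^t=\argmin_z\Big\{\psi(z)+\sum_{i=0}^2\Big[\ip{J_ip_i+f_i/h_i}{z}+\frac2{h_i}\norm{z-p_i}^2\Big]\Big\}.
\end{equation}
After iteration $t$, the blocks that end at $t$ are processed in order of increasing length, with ties broken by the index of the level.
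For such a block of level $i$, let $p_i^+$ be the mean of its iterates, and set
\[
(\Delta\xi,\Delta v_1,\Delta v_2):=p_i^+-p_i,\qquad f_i^+:=h_iJ_i(p_i^+-p_i).
\]
The block is \emph{accepted} if $i=0$, or if $i\in\{1,2\}$ and
\begin{equation}
\label{eq:test}
\norm{f_i^+}^2\le4\big(\norm{\Delta\xi}^2+\norm{\Delta v_i}^2\big).
\end{equation}
We then replace $(p_i,f_i)$ by $(p_i^+,f_i^+)$.

Otherwise the block is \emph{rejected}.
We update $U_i$ as in Section~\ref{sec:deflation} and skip any remaining test.
The counter $t$, the running sums, and all three pairs $(p_j,f_j)$ return to their values at the start of the rejected block.
The subspaces are never restored.

The pass is \emph{aborted by level $i$} at its $N_i$th rejection of a block of level $i$.
It is \emph{completed} when all blocks ending at $t=K$ are accepted, and its output is the mean $\bar z$ of the $K$ retained iterates.

\begin{prop}
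\label{prop:pass}
A completed pass satisfies $\norm{\bar z-z^\circ}\le\frac15\norm{z^{\rm in}-z^\circ}$, however the subspaces are updated.
\end{prop}

\begin{proof}
Consider only the retained iterates.
Blocks of different levels are nested or disjoint, and $U_i$ changes only when a block of level $i$ is restarted.
Hence $J_i$ is constant on each retained block of level $i$, and the three operators in use at any iteration sum to $J$.
Every retained block satisfies $\norm{f_i^+}\le2\norm{p_i^+-p_i}$.
This follows from \eqref{eq:test} for $i=1,2$, and from $\norm{J_0}\le2$ for $i=0$.

Compare the optimality condition of \eqref{eq:iter} with $-Jz^\circ\in\partial\psi(z^\circ)$, and use strong convexity.
Writing $z^t$ and $p_i$ for $z^t-z^\circ$ and $p_i-z^\circ$, we obtain
\begin{equation}
\label{eq:step}
a\norm{z^t}^2+\sum_{i=0}^2\frac1{h_i}\ip{h_iJ_ip_i+f_i+4(z^t-p_i)}{z^t}\le0 .
\end{equation}
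Sum the $i$th term over one block of level $i$, and drop the index on $p$ and $f$.
Skew-symmetry gives $\ip{h_iJ_ip}{p^+}=-\ip{f^+}{p^+}$.
By Jensen's inequality, the sum is therefore at least
\[
\ip{f-f^+}{p^+}+4\ip{p^+-p}{p^+}
=\ip{f-f^+}{p^+}+2\norm{p^+}^2-2\norm p^2+2\norm{p^+-p}^2 .
\]
We have $\ip f{p^+}\ge\ip fp-\frac14\norm f^2-\norm{p^+-p}^2$ and $\norm{p^+-p}^2\ge\frac14\norm{f^+}^2$.
So the sum is at least $\Phi(p^+,f^+)-\Phi(p,f)$, where
\[
\Phi(p,f):=2\norm p^2-\ip fp+\tfrac14\norm f^2=\norm p^2+\norm{p-f/2}^2\ge0 .
\]
These differences telescope on each of the three levels.
Summing \eqref{eq:step} over $t$ and undoing the shift gives $aK\norm{\bar z-z^\circ}^2\le6\norm{z^{\rm in}-z^\circ}^2$.
Finally, $6/256\le1/25$.
\end{proof}

\subsection{Conjugate deflation}
\label{sec:deflation}

Suppose that \eqref{eq:test} fails, and put $M=\Gamma_i(I-\Pi_i)$.
Then either $h_i\norm{M\Delta\xi}>2\norm{\Delta\xi}$ or $h_i\norm{M^\top\Delta v_i}>2\norm{\Delta v_i}$.
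In the first case take $d=(I-\Pi_i)\Delta\xi$.
In the second case take $d=M^\top\Delta v_i$, for which $\norm{\Gamma_id}\,\norm{\Delta v_i}\ge\ip{\Gamma_id}{\Delta v_i}=\norm d^2$.
In both cases,
\begin{equation}
\label{eq:dir}
d\perp U_i,\qquad\norm{\Gamma_id}>\frac2{h_i}\norm d=\frac{aN_i}{128}\norm d .
\end{equation}

Let $H_1:=Q$ and $H_2:=A^\top A$, so that $\Gamma_i^\top\Gamma_i$ is a positive multiple of $H_i$.
Fix a memory parameter $\bar k\ge0$.
Level $i$ keeps a list $\mathcal D_i$ of at most $\bar k$ unit vectors, initially empty, and uses
\[
U_i:=\operatorname{span}\{d,\ H_id:\ d\in\mathcal D_i\}.
\]
At a rejection, we insert $d/\norm d$ into $\mathcal D_i$.
If the list then has $\bar k+1$ members, we delete one with the smallest curvature $d^\top H_id$.

\begin{prop}
\label{prop:count}
For every $k\le\bar k$, at most $k$ vectors with curvature greater than $\lambda_{k+1}(H_i)$ are ever inserted into $\mathcal D_i$.
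\end{prop}

\begin{proof}
A new vector $d$ is orthogonal to $U_i$, so $d^\top d'=0$ and $d^\top H_id'=0$ for every $d'\in\mathcal D_i$.
By induction, the list is always orthonormal, and the compression of $H_i$ to its span is diagonal in this basis.
By the Courant--Fischer theorem, at most $k$ members have curvature greater than $\lambda_{k+1}(H_i)$.
In particular, a deleted member has curvature at most $\lambda_{\bar k+1}(H_i)\le\lambda_{k+1}(H_i)$.
The vectors in the statement are therefore never deleted, and there are at most $k$ of them.
\end{proof}

\subsection{Cost of a pass}

\begin{lemma}
\label{lem:cost}
A pass, completed or aborted, uses $O(N_1)$ products with $Q$, $O(N_2)$ products with $A$ and $A^\top$, and at most $3K$ iterations \eqref{eq:iter}.
Apart from these products, an iteration costs $O((\bar k+1)(n+m))$ operations, and a rejection costs $O((\bar k+1)^2(n+m))$ operations.
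\end{lemma}

\begin{proof}
Suppose that level $2$ is tested first, so $h_1\ge h_2$; the other case is symmetric.
At most $2N_1$ blocks of level $1$ are started.
Within them, at most $2N_1(N_2/N_1)$ blocks of level $2$ are accepted, and at most $N_2$ are rejected.
So at most $3N_i$ blocks of level $i$ are started, and there are at most $3N_2h_2=3K$ iterations.

We store a vector in the $v_1$-space through a vector $w\in\R^n$ that represents it as $Bw$.
Applying $\Gamma_1$ is then free, while applying $\Gamma_1^\top$ or taking a norm needs one product with $Q$.
Hence forming $J_ip_i$ once per block and evaluating \eqref{eq:test} take $O(1)$ products with the matrix of level $i$ only.
Note that the test of level $2$ does not involve $\Delta v_1$.

With each $d\in\mathcal D_1$ we store $Qd$ and $Q^2d$, and with each $d\in\mathcal D_2$ we store $Ad$, $A^\top Ad$, and $AA^\top Ad$.
After an insertion, Gram--Schmidt on at most $2\bar k$ vectors gives an orthonormal basis $V_i$ of $U_i$, together with $QV_1$ or $AV_2$.
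These suffice to apply $J_0$.
Finally, \eqref{eq:iter} is one proximal step for $\psi$.
It consists of a projection onto $X$, a linear combination of representatives $w$, and, by Moreau's identity, a projection onto $S$.
\end{proof}

\section{Restarted Multirate Scheme}
\label{sec:main}

It remains to choose the rates and the parameter $a$ without knowing the spectra or $\alpha$.

\subsection{Adaptive rates}

After every pass, completed or aborted, we update both rates by
\begin{equation}
\label{eq:rates}
N_i\leftarrow\begin{cases}4N_i&\text{if level $i$ aborted the pass},\\ \max\{1,N_i/2\}&\text{otherwise.}\end{cases}
\end{equation}
An aborted pass is repeated from the same input with the new rates.
Since $\norm{J_i}\le1$, test \eqref{eq:test} cannot fail when $h_i\le2$.
An abort by level $i$ thus implies $N_i\le K/4$, and \eqref{eq:rates} preserves $N_i\le K$.

\subsection{Algorithm summary}

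\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} Restarted multirate splitting with conjugate deflation.

\smallskip
\textbf{Input:} QP \eqref{eq:qp}, step sizes $\tau,\sigma,\beta$, point $z^0$, tolerance $\eps\in(0,1)$, memory $\bar k$.

\smallskip
Start with empty lists $\mathcal D_1,\mathcal D_2$, which are kept across stages.
For $a=1,\frac12,\frac14,\dots$, run the following \emph{stage}.
\begin{enumerate}
\item Set $z_0=Tz^0$, $N_1=N_2=1$, and $j_a=1+\lceil\log_2(1/(a\eps))\rceil$.
\item Take subproblem \eqref{eq:sub} with center $z_0$. Starting from $z_0$, complete $1+\log_2(1/a)$ passes, each from the output of the previous one. Call the result $z_1$.
\item For $j=1,\dots,j_a-1$, take subproblem \eqref{eq:sub} with center $z_j$. Complete one pass from $z_j$, and call its output $z_{j+1}$.
\item If $z=z_{j_a}$ satisfies $\norm{z-Tz}_P\le\eps\norm{z^0-Tz^0}_P$, return $z$.
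\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Linear convergence}

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $L=\log(2/(\alpha\eps))$.
Algorithm~1 returns a point $z$ with $\norm{z-Tz}_P\le\eps\norm{z^0-Tz^0}_P$.
If $\eps<\alpha$, then also $\dist_P(z)\le\eps R/\alpha$.
The number of products with $Q$ is
\begin{equation}
\label{eq:NQ}
O\Big(\min_{0\le k\le\bar k}\Big\{k+\frac{\sqrt{\tau\min\{\beta,\alpha\}\,\lambda_{k+1}(Q)}}{\alpha}\,L\Big\}+L\log\frac2\alpha\Big),
\end{equation}
and the number of products with $A$ and $A^\top$ is
\begin{equation}
\label{eq:NA}
O\Big(\min_{0\le k\le\bar k}\Big\{k+\frac{\sqrt{\tau\sigma}\,s_{k+1}(A)}{\alpha}\,L\Big\}+L\log\frac2\alpha\Big).
\end{equation}
The algorithm performs $O(L/\alpha)$ iterations \eqref{eq:iter} and stores $O(\bar k+1)$ vectors.
All implied constants are absolute.
\end{theorem}

\begin{rem}
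The step-size condition gives $\tau\beta\lambda_1(Q)\le1$ and $\tau\sigma s_1(A)^2\le1$.
Both counts are therefore $O(L/\alpha)$ for every $\bar k$, which recovers the complexity of the distance bound in \cite[Theorem~2]{cupdqpx}.
With $\bar k=0$, the memory is $O(n+m)$ as in that paper, and the leading term of \eqref{eq:NQ} is at most $L/\sqrt{\alpha\max\{\alpha,\beta\}}$.
If $\alpha$ is known, one stage suffices, and the additive term drops to $O(L)$.
\end{rem}

\begin{proof}
\emph{Number of passes.}
Within a stage, $\log_2(N_1N_2)$ starts at zero and never exceeds $2\log_2K$.
By \eqref{eq:rates}, an aborted pass raises it by at least one, and a completed pass lowers it by at most two.
The number of aborted passes is thus at most twice the number of completed passes plus $2\log_2K$.
Hence stage $a$ ends after $M_a=O(\log(2/(a\eps)))$ passes.

\emph{Termination.}
Consider a stage with $a\le\alpha/420$.
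Lemma~\ref{lem:eb}(a) gives $\dist(z_0)\le3\sqrt2R\le5R$.
For $z^*\in\Z$, inequality \eqref{eq:mono} shows that the $v_1$-component of $z_0$ satisfies
\[
\beta\norm{v_1-v_1^*}^2\le\ip{P(z^0-z_0)}{z_0-z^*}\le\tfrac14\norm{z^0-z^*}_P^2 .
\]
Thus $\dist_a(z_0)^2\le18R^2+R^2/(4a)\le25R^2/a$.
By Proposition~\ref{prop:pass}, the passes in Step~2 multiply the error in $\norm\cdot_a$ by at most $a/5$.
Proposition~\ref{prop:outer} then gives
\[
\dist_a(z_1)\le\frac14\cdot5R+\frac a5\cdot\frac54\cdot\frac{5R}{\sqrt a}\le3R .
\]
For $j\ge1$, the same two propositions apply by induction and give
\[
\dist_a(z_{j+1})\le\Big(\frac14+\frac15\cdot\frac54\Big)\dist_a(z_j)=\frac12\dist_a(z_j).
\]
So $z=z_{j_a}$ satisfies $\dist(z)\le3a\eps R$, and
\[
\norm{z-Tz}_P\le\dist_P(z)\le3\sqrt2\,a\eps R\le\eps\alpha R\le\eps\norm{z^0-Tz^0}_P .
\]
The algorithm therefore runs only stages with $a>\alpha/840$.
There are $O(\log(2/\alpha))$ of these, and each has $M_a=O(L)$.
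Whichever stage returns $z$, its residual is at most $\eps R$.
For $\eps<\alpha$, Lemma~\ref{lem:eb}(b) gives the distance bound.
By Lemma~\ref{lem:cost}, the number of iterations is $O(\sum_aM_a/a)=O(L/\alpha)$.

\emph{Number of products.}
Fix $i\in\{1,2\}$ and $k\le\bar k$.
Let $n_1,\dots,n_{M_a}$ be the values of $N_i$ in the passes of stage $a$, and let $\mathcal A$ index the passes aborted by level $i$.
Rule \eqref{eq:rates} gives $n_1=1$ and $n_{j+1}\le\frac12n_j+\frac12+4n_j\mathbf 1_{j\in\mathcal A}$.
Summing over $j$,
\[
\sum_jn_j\le M_a+1+8\sum_{j\in\mathcal A}n_j .
\]
Put $n^*=128s_{k+1}(\Gamma_i)/a$.
The indices $j\in\mathcal A$ with $n_j<n^*$ contribute at most $M_an^*$ to the last sum.
If $j\in\mathcal A$ and $n_j\ge n^*$, then pass $j$ inserts $n_j$ vectors into $\mathcal D_i$.
By \eqref{eq:dir}, each of them has curvature greater than $\lambda_{k+1}(H_i)$.
By Proposition~\ref{prop:count}, such indices contribute at most $k$ over all stages together.

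Steps 1 and 4 use $O(1)$ products per stage.
By Lemma~\ref{lem:cost}, the number of products with the matrix of level $i$ is therefore
\[
O\Big(k+L\log\frac2\alpha+L\sum_{a>\alpha/840}\frac{s_{k+1}(\Gamma_i)}a\Big).
\]
By \eqref{eq:sv}, the summand is at most $\sqrt{\tau\lambda_{k+1}(Q)}\min\{\sqrt\beta/a,1/\sqrt a\}$ for $i=1$, and equals $\sqrt{\tau\sigma}\,s_{k+1}(A)/a$ for $i=2$.
Summing the geometric series gives \eqref{eq:NQ} and \eqref{eq:NA}.
Besides the two lists, the algorithm stores $O(1)$ working vectors and one copy of them for each open block.
\end{proof}

\section{Quadratic Programs with Decaying Spectra}
\label{sec:decay}

We now state the bound without step sizes.
The KKT operator of \eqref{eq:qp} is
\[
F_0(x,y):=\big(Qx+c-A^\top y+\partial\iota_X(x),\ Ax+\partial\phi(y)\big).
\]
Let $\delta(x,y)$ be the Euclidean distance to $F_0^{-1}(0)$, and let $\Lambda\ge\norm Q+\norm A$.

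\begin{cor}
\label{cor:kkt}
Suppose that $0<\delta(x^0,y^0)<\infty$, $0<\mu\le\Lambda$, and
\begin{equation}
\label{eq:kkt}
\norm r\ge\mu\min\{\delta(x^0,y^0),\delta(x,y)\}\qquad\text{whenever }r\in F_0(x,y).
\end{equation}
Run Algorithm~1 with $\tau=\sigma=1/(2\Lambda)$, $\beta=1$, $w^0=x^0$, and $\bar k=n$.
Then Assumption~\ref{ass} holds with $\alpha=\mu/(14\Lambda)$.
Apart from an additive $O(L\log(2/\alpha))$, the numbers of products with $Q$ and with $A,A^\top$ are
\[
O\Big(\min_k\Big\{k+\sqrt{\frac{\lambda_{k+1}(Q)}\mu}\,L\Big\}\Big)
\quad\text{and}\quad
O\Big(\min_k\Big\{k+\frac{s_{k+1}(A)}\mu\,L\Big\}\Big).
\]
These are at most $O\big((\tr Q/\mu)^{1/3}L^{2/3}\big)$ and $O\big((\norm A_F/\mu)^{2/3}L^{2/3}\big)$, respectively.
\end{cor}

\begin{proof}
The step-size condition holds, and $\norm{G_1}^2\le1/2$.
Let $r=(r_\xi,r_1,r_2)\in F(z)$.
Then $r_1=B(w-x)$, and $\tau^{-1/2}(r_\xi-G_1^\top r_1,\,r_2)$ is an element of $F_0(x,y)$ of norm at most $\frac54\tau^{-1/2}\norm r$.
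For every solution $z^*$ we have $v_1-v_1^*=G_1(\xi-\xi^*)+B(w-x)$.
Hence $\dist(z)\le2\tau^{-1/2}\delta(x,y)+\norm r$ and $R\le2\tau^{-1/2}\delta(x^0,y^0)$.
With $\nu=\tau\mu\le1/2$, condition \eqref{eq:kkt} now gives
\[
\tfrac54\norm r\ge\tfrac\nu2\min\{R,\dist(z)-\norm r\},
\qquad\text{so}\qquad
\norm r\ge\tfrac\nu3\min\{R,\dist(z)\}.
\]
By Lemma~\ref{lem:eb}(c), we may take $\alpha=\nu/7$, and Theorem~\ref{thm:main} gives the two counts.

For the last claim, use $\lambda_{k+1}(Q)\le\tr Q/(k+1)$ and $s_{k+1}(A)^2\le\norm A_F^2/(k+1)$.
For $b>0$, the choice $k=\lfloor b^{2/3}\rfloor$ gives $k+b/\sqrt{k+1}\le2b^{2/3}$.
If this $k$ exceeds $n$, take $k=n$ instead.
\end{proof}

\paragraph{Comparison with restarted accelerated PDHG.}
The analysis in \cite{pdqp} assumes that a duality gap smoothed with parameter $\rho$ is at least $\alpha_\rho\delta^2$.
At a point with residual $r$, that gap, centered at the nearest solution, is at most $\norm r\delta+\norm r^2/(2\rho)$.
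So wherever their condition holds, $\norm r\ge\mu\delta$ with $\mu=\frac12\min\{\alpha_\rho,\rho\}$.
In terms of this $\mu$, their bound is at least of order $(\sqrt{\norm Q/\mu}+\norm A/\mu)\log(1/\eps)$ for each matrix.
Corollary~\ref{cor:kkt} charges each matrix only its own term, and replaces that term by a minimum over $k$.

\paragraph{Total arithmetic.}
The saving persists when all operations are counted.
Suppose that $Q$ and $A$ are dense, $m\le n$, and $\tau\beta\tr Q+\tau\sigma\norm A_F^2=O(1)$.
Take $\bar k=\lceil\alpha^{-2/3}\rceil$.
Up to logarithms, Theorem~\ref{thm:main} and Lemma~\ref{lem:cost} give $n^2\alpha^{-2/3}+n\alpha^{-2}$ operations, against $n^2\alpha^{-1}$ for restarted Halpern PDHG.
This is smaller throughout the range $1\ll\alpha^{-1}\ll n$.

\section{Lower Bounds}
\label{sec:lower}

We consider deterministic algorithms that are given $c$, $X$, and $S$, and access $Q$, $A$, and $A^\top$ only through products with vectors.
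They may know $\alpha$ and both spectra, and their memory and other computation are unrestricted.

\begin{theorem}
\label{thm:lower}
Let $\tau,\sigma,\beta>0$, $0<\alpha\le\min\{1/2,\beta/4\}$, $0<\eps\le\alpha^2$, and $L_0=\log(1/\eps)$.
Let $(\lambda_j)$ and $(s_j)$ be finite nonincreasing positive sequences, extended by zeros, with $\tau\beta\lambda_1\le1/4$ and $\tau\sigma s_1^2\le1/4$.
Consider the QPs that satisfy Assumption~\ref{ass} with $z^0=0$, and in which the nonzero eigenvalues of $Q$ and the nonzero singular values of $A$ are exactly these numbers.
Suppose that a deterministic algorithm returns $z$ with $\dist_P(z)\le\eps R$ on each of them.
Then its worst-case numbers of products with $Q$ and with $A,A^\top$ are at least
\[
\frac1{192}\min_k\Big\{k+\sqrt{\frac{\tau\lambda_{k+1}}\alpha}\,L_0\Big\}-L_0
\quad\text{and}\quad
\frac1{192}\min_k\Big\{k+\frac{\sqrt{\tau\sigma}\,s_{k+1}}\alpha\,L_0\Big\}-L_0,
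\]
respectively.
\end{theorem}

\begin{rem}
Algorithm~1 with tolerance $\alpha\eps$ and $\bar k=n$ solves the same task with $L=O(L_0)$.
It therefore attains both lower bounds in a single run, up to a constant factor and an additive $O(L_0\log(2/\alpha))$.
The theorem applies even when all nonzero eigenvalues are equal.
Thus clustering of the spectrum, which speeds up conjugate gradients on linear systems, does not help on QPs with bounds.
\end{rem}

\begin{proof}
We embed a bidiagonal chain in a matrix with the prescribed spectrum, and hide it by Nemirovsky's rotation argument \cite{nemirovsky}.

\emph{Parameters.}
Take $i=1$ for the bound on $Q$, and $i=2$ for the bound on $A$.
Let $g_1\ge g_2\ge\cdots$ be the prescribed singular values of $G_i$.
Set $g=4\sqrt{\alpha\beta}$ if $i=1$, and $g=4\alpha$ if $i=2$; in both cases $g\ge4\alpha$.
Put $V=\min_k\{k+g_{k+1}L_0/g\}$.
The claimed bound is at most $V/48-L_0$, so we may assume $V\ge12L_0$.

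Let $q=\lceil V/2\rceil$.
Taking $k=q-1$ in the definition of $V$ shows that $g_qL_0/g\ge V/2$, and hence $g_q\ge6g$.
Put $b=g_q/3\in[2g,1/6]$ and $\theta=1-g/b\in[1/2,1)$.

\emph{The instances.}
Let $C\in\R^{q\times q}$ be lower bidiagonal, with diagonal entries $b$ and subdiagonal entries $-\theta b$.
Its singular values lie in $[g,2b]$.
The matrix $\operatorname{Diag}(g_1^2,\dots,g_q^2)-CC^\top$ is tridiagonal and positive definite, so it equals $EE^\top$ for a lower bidiagonal $E$.
For orthogonal $q\times q$ matrices $O_1,O_2,O_3$ with first column $e_1$, define
\[
W=O_3\,\big[\,CO_1^\top\ \ EO_2^\top\,\big].
\]
The singular values of $W$ are exactly $g_1,\dots,g_q$.

We use $W$ as a block of $G_i$ acting on variables $(\xi',\xi'')\in\R^q\times\R^q$.
The variables $\xi'$ are free, and the bounds fix $\xi''=0$.
If $i=2$, the rows of $W$ are equality constraints with right-hand side $be_1$, and $c=0$.
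If $i=1$, the objective in these variables is $\frac1{2\beta}\norm{W(\xi',\xi'')}^2-\frac{b^2}\beta e_1^\top\xi'$.
Every other prescribed eigenvalue or singular value is placed on its own variable fixed at zero, as a diagonal entry of $Q$ or as a single-entry row of $A$ without bounds.
Then the spectra are as prescribed, $\norm G\le1/2$, and $c$, $X$, $S$ do not depend on the rotations.

Since $C^\top e_1=be_1$, in both cases the unique solution $z^*$ has
\[
\xi'=O_1(1,\theta,\dots,\theta^{q-1})^\top,\qquad\norm{v^*}\le b/\beta .
\]
Thus $\norm{z^*}^2\le b/g+b^2/\beta^2\le1/(36\alpha^2)$.
Because $\frac12I\preceq P\preceq\frac32I$, a correct output satisfies
\begin{equation}
\label{eq:needed}
\norm{z-z^*}\le\sqrt3\,\eps\norm{z^*}<\eps/\alpha\le\sqrt\eps .
\end{equation}

\emph{Sharpness.}
If $r\in F(z)$, the fixed variables and the multipliers of the rows without bounds are zero.
On the other coordinates, $r$ is a linear function of $z-z^*$.
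By the singular value decomposition of $C$, this linear map is orthogonally equivalent to a direct sum of scalars $\beta$ and blocks
\[
\begin{pmatrix}0&s\\-s&\beta_i\end{pmatrix},\qquad s\ge g,\quad\beta_1=\beta,\quad\beta_2=0 .
\]
Such a block has determinant $s^2$ and norm at most $s+\beta_i$.
Its smallest singular value is therefore at least $g^2/(g+\beta_i)\ge4\alpha$, where for $i=1$ we use $g\le2\beta$.
Since also $\beta\ge4\alpha$, we get $\norm r\ge4\alpha\dist(z)$.
Lemma~\ref{lem:eb}(c) gives Assumption~\ref{ass}, because $4\alpha/(2+4\alpha)\ge\alpha$.

\emph{The adversary.}
Suppose that the algorithm makes at most $N$ products with the matrix in question on every instance.
We claim that $2N+2\ge V/24$.
This is clear if $2N+2\ge q$, so assume $2N+3\le q$.

We choose the columns of $O_1,O_2,O_3$ while the algorithm runs.
Suppose that $j$ columns of each have been fixed; initially $j=1$.
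Given a query, choose column $j+1$ of each matrix so that the corresponding part of the query lies in the span of its first $j+1$ columns.
Choose column $j+2$ to be any unit vector orthogonal to the earlier columns.
Since $C$ and $E$ are lower bidiagonal, the product with $W$, $W^\top$, or $W^\top W$ is determined by these $j+2$ columns.
Products with the other matrix do not depend on the rotations.

When the algorithm stops, at most $2N+1$ columns of each matrix are fixed.
Complete the matrices so that the output $\xi'$ lies in the span of the first $2N+2$ columns of $O_1$.
The resulting instance is consistent with every answer, and
\[
\norm{z-z^*}\ge\theta^{2N+2}\ge\exp\big(-2(2N+2)g/b\big).
\]
By \eqref{eq:needed}, $2N+2>bL_0/(4g)=g_qL_0/(12g)\ge V/24$, as claimed.
Hence $N\ge V/48-1\ge V/48-L_0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under the sharpness hypothesis of \cite{cupdqpx}, we replaced the bound $O(\alpha^{-1}\log(1/\eps))$ by separate bounds for the Hessian and the constraint matrix, each determined by the spectrum of that matrix.
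One deterministic method attains both without knowing $\alpha$ or the spectra.
For $\beta\ge4\alpha$ and $\eps\le\alpha^2$, both bounds are optimal among deterministic algorithms, up to a constant factor and an additive polylogarithmic term.

We have not proved a lower bound for randomized algorithms or for $\beta<4\alpha$.
It also remains to determine how the deflation rule behaves in floating-point arithmetic, and whether it pays off in a GPU solver.

\end{document}
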